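# TAIL-QUANTILE ORDINAL OPTIMIZATION WITH REUSABLE SEEDS: SHARP RATES VIA FRACTIONAL DOMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the largest $p$th quantile among $k$ simulated systems, with a budget of $T$ runs and seeds that may be reused across systems. Under any consistent policy, the probability of false selection decays at an exponential rate of at most $\Gamma$, the bound for observing all $k$ systems on each of $T$ seeds. We determine how much of $\Gamma$ can be guaranteed when $T\to\infty$ and then $p\to0$, over continuous marginals with $\Gamma=O(p)$. For every nonsingular Gaussian copula the answer is exactly $1/\gamma$, where $\gamma$ is the fractional domination number of the graph of nonzero correlations. For static policies it is $1/k$. A policy that knows neither the copula nor the marginals comes arbitrarily close to $1/\gamma$. If one system is correlated with all the others, then $\gamma=1$ and the policy is nearly optimal at every such instance. It is likewise nearly optimal for Student $t$ and Clayton copulas.

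## 1 INTRODUCTION

Suppose that one of $k$ simulated systems must be chosen on the basis of a quantile of its output, and that only $T$ runs are affordable. The quantiles that matter in applications usually lie far in the tail, as with a value-at-risk or a rarely exceeded response time. These are also the expensive ones. When the level $p$ is small, only about one run in $1/p$ bears on the decision.

Shin, Broadie, and Zeevi (2016) approach this problem through the rate $\rho(\boldsymbol\alpha)$ at which the probability of false selection decays when system $j$ receives a fixed share $\alpha_j$ of the budget. They build dynamic policies whose shares approach a maximizer of $\rho$, or of an approximation to it. Their underlying goal is to minimize the probability of false selection itself, and later work on means shows how hard that is. Approaching the optimal shares can give a zero exponent (Li and Wan 2026). With three or more independently sampled systems, no policy matches the best static rate at every instance (Carpentier and Locatelli 2016; Degenne 2023; Goldberger 2026).

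We show that for tail quantiles the goal can be reached, to first order, by using a freedom that the model of Shin et al. leaves out: a simulator can run a second system on a seed already tried on the first. Our benchmark is the exponent $\Gamma$ associated with $T$ seeds on which *every* system is observed. Such data would cost $kT$ runs, and no consistent policy has an exponent above $\Gamma$. All our asymptotic results let $T\to\infty$ first and $p\to0$ second, with $k$ and the copula fixed. They are uniform over continuous marginals with $\Gamma\le Kp$, for any fixed $K$.

- For each nonsingular Gaussian copula, the largest fraction of $\Gamma$ that can be guaranteed tends to $1/\gamma$. Here $\gamma$ is the fractional domination number of the graph joining correlated systems. The signs and sizes of the correlations do not enter the limit. Static policies can guarantee only $1/k$.
- For each $\varepsilon>0$, a single policy attains $(1-\varepsilon)\Gamma/\gamma$ for all copulas in a class that includes these, the Student $t$ copulas and the Clayton copulas. It is consistent for every joint distribution.
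- We have $\gamma=1$ for $t$ and Clayton copulas, and for Gaussian copulas in which some system is correlated with all the others. The policy is then within a factor $1-\varepsilon$ of every consistent policy, instance by instance. In the Gaussian case $\Gamma$ is asymptotic to $\rho(1,\ldots,1)$, so the policy performs as if each system had received the whole budget.

The mechanism is that a seed which is extreme for one system is unusual for every system correlated with it. An ordinary output from one system therefore nearly rules out a tail event for all of its neighbors, and they need not be run on that seed.

Several ingredients have precedents. The static rate is due to Glynn and Juneja (2004) for means and to Pasupathy, Szechtman, and Yücesan (2010) for quantiles. Ahn and Kim (2025) study sequential sampling for tail risk measures. Common random numbers have long been used to compare means (Nelson and Matejcik 1995; Fu et al. 2007; Saad, Blanchard, and Verzelen 2023). The closest sampling idea is the controlled stratification of Cannamela, Garnier, and Iooss (2008), who use a cheap reduced model to decide which inputs deserve a run when estimating one quantile. Here no such model exists: the competing systems screen one another, and every run is charged. Our estimator uses the weights of Horvitz and Thompson (1952), and our dependence condition is in the spirit of Heffernan and Tawn (2004).

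Fractional domination is familiar from bandits with side observations (Mannor and Shamir 2011; Buccapatnam, Eryilmaz, and Shroff 2014). In that work the graph is part of the model, whereas ours arises from the tails of the copula. Our converse uses the standard change of measure (Kaufmann, Cappé, and Garivier 2016) and instances on widely separated scales, a device also used by Goldberger (2026).

Section 2 sets up the model and the benchmark. Section 3 presents the policy and the main theorems, and Section 4 compares the policy with static allocation. The proofs are in the Appendix.

## 2 FORMULATION

### 2.1 Model Primitives

There are $k\ge2$ systems and a supply of seeds $s=1,2,\ldots$. Running system $j$ on seed $s$ returns $X_{js}$. The rows $(X_{1s},\ldots,X_{ks})$ are independent, with a common unknown law $P$ on $\mathbb R^k$. We write $F_j$ for the marginals and $\xi_j=\inf\{x:F_j(x)\ge p\}$.

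A policy $\boldsymbol\pi$ with budget $T$ reads at most $T$ entries of this array and then selects a system. It may randomize, and each choice may depend on $p$, $T$ and the entries already read. It is *static* if it chooses the entries without looking at any output. Independent sampling is the special case in which no seed is reused.

We say that $j$ *beats* $i$ if $F_i(x)>p>F_j(x)$ for some $x$. When the $p$th quantiles are unique, this means $\xi_j>\xi_i$. An *instance* is a law with continuous marginals in which one system beats all the others. Except when comparing several instances, we call that system 1. The copula of an instance is the joint law of the uniform variables $U_j=F_j(X_j)$. Minimizing a high quantile reduces to our setting by a change of sign.

**Definition 1** (Consistency) A policy is consistent if, under every law on $\mathbb R^k$, the probability of selecting a beaten system tends to zero as $T\to\infty$.

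With $\mathrm{FS}_T$ the event of false selection, the *error exponent* of $\boldsymbol\pi$ at an instance $P$ is
$$\mathcal E^{\boldsymbol\pi}(P)=\liminf_{T\to\infty}-\frac1T\log \mathsf P(\mathrm{FS}_T).$$

### 2.2 Large Deviations Preliminaries

Let $\mathrm{kl}(a,b)$ be the Kullback–Leibler divergence between Bernoulli laws, and put $I_j(x)=\mathrm{kl}(p,F_j(x))$. The rate function of Shin et al. (2016) is
$$\rho(\boldsymbol\alpha)=\min_{j\ne1}\ \inf_{x\in[\xi_j,\xi_1]}\{\alpha_1I_1(x)+\alpha_jI_j(x)\}.\tag{1}$$
Their benchmark $\rho^*$ is its maximum over the probability simplex $\Delta$. Formula (1) also makes sense at $\mathbf 1=(1,\ldots,1)$, which lies outside $\Delta$.

Our benchmark is the *full-information exponent*
$$\Gamma(P)=\inf\{\mathrm{KL}(Q\|P):\text{ system 1 is beaten under }Q\}.\tag{2}$$

**Proposition 1** (Universal bound) Every consistent policy satisfies $\mathcal E^{\boldsymbol\pi}(P)\le\Gamma(P)$ at every instance.

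The two benchmarks are closely related when simultaneous tail events are negligible.

**Proposition 2** (Relation to the static rate function) Fix $K>0$ and a copula with $\mathsf P(U_i\le u,U_j\le u)=o(u)$ as $u\to0$ for all $i\neq j$. Then, uniformly over instances with this copula,
$$\min\{\Gamma(P),Kp\}=(1+o(1))\min\{\rho(\mathbf 1),Kp\}\quad\text{as }p\to0 .$$

### 2.3 Problem Formulation

Fix a copula and a constant $K>0$. The *guaranteed efficiency* of a policy is
$$\mathcal R^{\boldsymbol\pi}(p)=\inf\left\{\frac{\mathcal E^{\boldsymbol\pi}(P)}{\Gamma(P)}:\ P\text{ is an instance with this copula and }\Gamma(P)\le Kp\right\}.\tag{3}$$
We seek the supremum of (3) over consistent policies when $p$ is small. Unlike the relative efficiency of Shin et al. (2016), this criterion is defined through the actual probability of false selection.

The restriction $\Gamma(P)\le Kp$ excludes easy instances, in which every competitor is clearly inferior in the tail. It allows arbitrarily close ties. No density or tail shape is assumed for the marginals.

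## 3 PROPOSED POLICY AND MAIN THEORETICAL RESULTS

### 3.1 The Dependence Graph

We say that system $i$ *screens* system $j\neq i$ if, for every $\eta\in(0,1/2)$,
$$\mathsf P(\eta\le U_i\le1-\eta\mid U_j\le u)\to0\quad\text{as }u\to0 .$$
We consider copulas that satisfy two conditions.

**(D1)** For all $i\ne j$ and $a\ge1$, $\ \liminf_{u\to0}\mathsf P(U_j>au\mid U_i\le u)>0$.

**(D2)** Any two systems either are independent or screen each other.

Condition (D1) says that the tail events of one system are not essentially contained in those of another. Under (D2), join two systems by an edge if they screen each other. Let $\mathcal N_j$ consist of $j$ and its neighbors. The *fractional domination number* $\gamma\in[1,k]$ of this graph is given by the linear program
$$\frac1\gamma=\max_{\boldsymbol w\in\Delta}\ \min_j\sum_{i\in\mathcal N_j}w_i .\tag{4}$$
It equals 1 exactly when some system is adjacent to all the others. It equals $k$ when there are no edges, and $k/3$ for a cycle on $k\ge3$ vertices.

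**Example 1** (Gaussian copulas) Let the normal scores $Z_j=\Phi^{-1}(U_j)$ be jointly normal with nonsingular correlation matrix $\Sigma$. If $\Sigma_{ij}\neq0$, then conditionally on $Z_j\le z$ we have $|Z_i|\to\infty$ in probability as $z\to-\infty$. Moreover, as is classical (Sibuya 1960),
$$\mathsf P(Z_i\le z,Z_j\le z)\le\Phi\Big(z\sqrt{2/(1+\Sigma_{ij})}\Big)=o(\Phi(z)).$$
Thus (D1), (D2) and the hypothesis of Proposition 2 hold, and the edges are the pairs with $\Sigma_{ij}\ne0$. Every graph arises, by adding a small multiple of its adjacency matrix to the identity.

**Example 2** (Tail-dependent copulas) Let $Y$ be multivariate $t$ with a nonsingular scale matrix. Conditionally on $Y_j\le y\to-\infty$, the ratio $Y_i/|Y_j|$ converges in law to a shifted and scaled $t$ variable. Hence $|Y_i|\to\infty$ in probability, and $Y_i>0$ with probability bounded away from zero.

For a Clayton copula with parameter $\vartheta>0$,
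$$\mathsf P(U_i\le v\mid U_j\le u)=\big(1+(u/v)^\vartheta-u^\vartheta\big)^{-1/\vartheta}.$$
This tends to 1 for fixed $v$, and to a limit below 1 for $v=au$.

In both families (D1) and (D2) hold and the graph is complete, so $\gamma=1$.

### 3.2 A Screening Policy

The policy learns the graph from a short pilot. It then spends almost all of its budget on one run per seed, and completes a row only if that run is unusual. A small random audit keeps the estimates unbiased when (D2) fails.

---

**Algorithm 1** $\boldsymbol\pi(\varepsilon)$, with $\varepsilon\in(0,1)$ and $\eta=\varepsilon/(100k)$

1. **Pilot.** Run all systems on $m=\lfloor\eta T\rfloor$ seeds. Let $l_i$ and $h_i$ be the $\lceil\eta m\rceil$th smallest and largest pilot outputs of system $i$. Call an output of system $i$ *flagged* if it lies outside $[l_i,h_i]$.
2. **Graph.** For each $j$, take the $\lceil m\sqrt p\,\rceil$ pilot seeds with the smallest outputs of system $j$. Let $\hat{\mathcal N}_j$ consist of $j$ and every $i$ that is flagged on at least half of them. Solve (4) with these sets to obtain $\hat{\boldsymbol w}$ and $\hat\gamma$.
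3. **Lead runs.** Put $n=\lfloor(1-\varepsilon/2)T\rfloor$. For each $i$, run system $i$ on $\lfloor\hat w_in\rfloor$ fresh seeds, and call $i$ their *lead*. Independently mark each of these seeds as *audited* with probability $\eta$.
4. **Follow-up.** Run the other $k-1$ systems on each seed that is audited or has a flagged lead output. If there are more than $6\eta T$ such seeds, skip this step and select arbitrarily.
5. **Selection.** Put $N=\lfloor n/\hat\gamma\rfloor-k$, and let $S_j$ be the first $N$ seeds whose lead is in $\hat{\mathcal N}_j$. For $s\in S_j$, put $W_{js}=1$ if the lead is $j$ or its output is flagged. Otherwise put $W_{js}=1/\eta$ if $s$ is audited, and $W_{js}=0$ if it is not. Define
$$\tilde F_j(x)=\frac1N\sum_{s\in S_j}W_{js}\mathbf I\{X_{js}\le x\},\qquad \tilde\xi_j=\inf\{x:\tilde F_j(x)\ge p\},$$
and select a system with the largest $\tilde\xi_j$.

---

Ties are broken by index, and $\inf\emptyset=\infty$. The policy selects arbitrarily if $T$ is too small for these steps. It uses at most $(1-\varepsilon/2+7k\eta)T\le T$ runs.

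**Theorem 1** (Performance of Algorithm 1) Algorithm 1 is consistent for every $p$. Suppose the copula satisfies (D1)–(D2), and fix $K>0$. There is $p_0>0$, depending only on the copula, $K$ and $\varepsilon$, such that for all $p<p_0$ and all instances with this copula,
$$\mathcal E^{\boldsymbol\pi(\varepsilon)}(P)\ \ge\ \frac{1-\varepsilon}{\gamma}\,\min\{\Gamma(P),Kp\}.$$

### 3.3 Optimality

The factor $1/\gamma$ cannot be improved for any nonsingular Gaussian copula, even by a policy that is told the correlation matrix.

**Theorem 2** (Matching converse) Fix a nonsingular Gaussian copula and $K,\varepsilon>0$. For all sufficiently small $p$, every consistent policy satisfies
$$\mathcal R^{\boldsymbol\pi}(p)\le\frac{1+\varepsilon}{\gamma},$$
and every consistent static policy satisfies $\mathcal R^{\boldsymbol\pi}(p)\le(1+\varepsilon)/k$.

Together with Proposition 1, the two theorems solve the problem of Section 2.3 in the following cases.

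**Corollary 1** (Sharp rates) Fix $K>0$. All policies below are required to be consistent.

(a) For every nonsingular Gaussian copula,
$$\lim_{p\to0}\ \sup_{\boldsymbol\pi}\mathcal R^{\boldsymbol\pi}(p)=\frac1\gamma,\qquad \lim_{p\to0}\ \sup_{\boldsymbol\pi\text{ static}}\mathcal R^{\boldsymbol\pi}(p)=\frac1k .$$

(b) Suppose (D1)–(D2) hold and some system is adjacent to all the others. Then for each $\varepsilon\in(0,1)$, all sufficiently small $p$, and every instance with $\Gamma(P)\le Kp$,
$$\mathcal E^{\boldsymbol\pi(\varepsilon)}(P)\ge(1-\varepsilon)\,\Gamma(P)\ge(1-\varepsilon)\sup_{\boldsymbol\pi}\mathcal E^{\boldsymbol\pi}(P).$$

In part (b) the supremum includes policies tailored to $P$. The hypothesis of (b) holds for the copulas of Example 2 and for Lebesgue-almost every Gaussian correlation matrix.

**Remark 1** (Order of limits) The threshold $p_0$ is not uniform over copulas, and it must shrink as correlations weaken. Under strong dependence, screening is effective at ordinary levels. For a Gaussian pair with correlation $0.9$, more than 99% of the seeds below one system's $0.001$-quantile lie below the other's $0.05$-quantile. The constants in Algorithm 1 are chosen for ease of proof, and we make no claim about its performance at a given finite budget.

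## 4 COMPARISON WITH BENCHMARK POLICIES

### 4.1 Equal Allocation

Consider a nonsingular Gaussian copula. Equal allocation with independent seeds has the rate $\rho(\mathbf 1)/k$ in (1). By Proposition 2, this is asymptotic to $\Gamma/k$ on the instances in (3). Corollary 1(a) shows that no static pattern of seed reuse improves on this guarantee. The gain, a factor of exactly $k/\gamma$ in the limit, therefore requires both reusing seeds and choosing them adaptively.

### 4.2 The Optimal Static Allocation

The benchmark $\rho^*$ assumes that the marginals are known, yet Algorithm 1 can exceed it by a large factor.

**Example 3** (Proportional tails) Take a nonsingular Gaussian copula with no zero correlation. Suppose $F_j=rF_1$ in the lower tail for all $j\neq1$, where $r>1$. Substituting $F_1(x)=tp$ in (1) gives
$$\frac{\rho(\mathbf 1)}p\to\min_{1/r\le t\le1}\{(t-1-\log t)+(rt-1-\log rt)\}=\log\frac{(1+r)^2}{4r}.$$
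By Theorem 1 and Proposition 2, Algorithm 1 attains this value up to a factor $1-\varepsilon$, for any fixed $k$.

On the other hand, every $\boldsymbol\alpha\in\Delta$ gives some inferior system a share of at most $1/(k-1)$. Taking $x=\xi_1$ in (1) yields
$$\limsup_{p\to0}\frac{\rho^*}p\le\frac{r-1-\log r}{k-1}.$$
The advantage over the optimal static allocation thus grows at least linearly in $k$.

## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Let $Q_T$ and $P_T$ be the laws of the policy's history under $Q$ and $P$. By data processing, every event $E$ satisfies
$$\mathrm{KL}(Q_T\|P_T)\ge Q_T(E)\log\frac1{P_T(E)}-\log2.\tag{5}$$
We may assume that new seeds are opened in order. The history is then a randomized function of the first $T$ rows, so the left side is at most $T\,\mathrm{KL}(Q\|P)$. If system 1 is beaten under $Q$, consistency gives $Q_T(E)\to1$ for the event $E$ that system 1 is not selected. Hence $\mathcal E^{\boldsymbol\pi}(P)\le\mathrm{KL}(Q\|P)$, and we take the infimum over $Q$. ∎

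### A.2 Two Lemmas

Fix $K$ and put $L=e^{K+3}$. Positive constants $c,c_1,C,R$, and all $o(\cdot)$ terms as $p\to0$, may depend on the copula, $K$ and $\varepsilon$. They never depend on the marginals or on $x$. We take $p$ small enough that $4Lp\le1$. Since $\mathrm{kl}(p,u)\ge p\log(p/u)-p+u$,
$$\mathrm{kl}(p,u)>Kp\quad\text{whenever }u\notin[p/L,Lp].\tag{6}$$

For $j\ne1$, let $H_j$ be the set of $x$ for which both $F_1(x)$ and $F_j(x)$ lie in $[p/L,Lp]$. It is a compact interval, possibly empty. Given $x$, write $A=\mathbf I\{X_1\le x\}$ and $B=\mathbf I\{X_j\le x\}$. For $\theta\in[0,\infty)^2$ define
$$V_\theta=\theta_1(A-p)-\theta_2(B-p),\qquad M(\theta)=\mathsf Ee^{V_\theta},\qquad J_j(x)=-\log\inf_\theta M(\theta).$$

**Lemma 1** If $y_1\le y_j$ and $F_1(y_1),F_j(y_j)\in[p/L,Lp]$, then $[y_1,y_j]$ contains a point of $H_j$.

*Proof.* Choose $x_0$ with $F_1(x_0)<p<F_j(x_0)$, and let $x$ be the point of $[y_1,y_j]$ nearest to $x_0$. The inequalities $y_1\le x\le\max(x_0,y_1)$ give $F_1(x)\in[p/L,Lp]$. The inequalities $\min(x_0,y_j)\le x\le y_j$ give the same for $F_j(x)$. ∎

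**Lemma 2** Assume (D1). For all small $p$, all $j\neq1$ and all $x\in H_j$:

(i) $M$ has a minimizer $\theta^*\in[0,R]^2$, and $J_j(x)\ge cp|\theta^*|^2$.

(ii) $J_j(x)\ge\Gamma(P)$.

(iii) If $\mathsf P(U_1\le u,U_j\le u)=o(u)$, then uniformly for $\theta$ in any fixed bounded set,
$$|\log M(\theta)-\log M(\theta_1,0)-\log M(0,\theta_2)|\le o(p)|\theta|^2 .$$

*Proof.* (i) By (D1),
$$\mathsf P(A=1,B=0)\ge\mathsf P(U_1\le p/L,\ U_j>Lp)\ge c_1p,$$
and likewise $\mathsf P(A=0,B=1)\ge c_1p$. Also $\mathsf P(A=B=0)\ge1-2Lp$. Therefore $M(\theta)\le1$ implies
$$1-2Lp+c_1pe^{\theta_1}\le e^{p(\theta_1-\theta_2)}.\tag{7}$$
Concavity of $y\mapsto y^{2p}$ gives $e^{p\theta_1}\le1+2p(e^{\theta_1/2}-1)$. Hence $c_1e^{\theta_1}\le2L+2e^{\theta_1/2}$, which bounds $\theta_1$. Inequality (7) also gives
$$\theta_2\le\theta_1-p^{-1}\log(1-2Lp)\le\theta_1+4L.$$
Thus $\{M\le1\}\subset[0,R]^2$, and a minimizer $\theta^*$ exists.

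Put $V=V_{\theta^*}$, so that $|V|\le R$. We have $V\ge\theta_1^*/2$ on $\{A=1,B=0\}$ and $V\le-\theta_2^*/2$ on $\{A=0,B=1\}$. The function $g(t)=M(t\theta^*)$ therefore satisfies
$$g''(t)=\mathsf E[V^2e^{tV}]\ge\tfrac14e^{-R}c_1p|\theta^*|^2\quad\text{for }t\in[0,1].$$
Since $g(0)=1$ and $g'(1)=0$, we obtain $J_j(x)\ge1-g(1)\ge cp|\theta^*|^2$.

(ii) Define $Q$ by $dQ/dP=e^{V}/M(\theta^*)$. The first-order conditions at $\theta^*$ give $\mathsf E_QA\ge p\ge\mathsf E_QB$ and $\mathsf E_QV=0$. Hence $\mathrm{KL}(Q\|P)=J_j(x)$. Now mix $Q$ with a small weight of $P(\,\cdot\mid A=1,B=0)$. Both inequalities become strict, so $j$ beats 1, and the divergence changes by an arbitrarily small amount.

(iii) We have the identity
$$\mathsf Ee^{\theta_1A-\theta_2B}-\mathsf Ee^{\theta_1A}\,\mathsf Ee^{-\theta_2B}=(e^{\theta_1}-1)(e^{-\theta_2}-1)\,\mathrm{Cov}(A,B).$$
The covariance is $o(p)$, and the expectations on the left are bounded away from zero. ∎

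### A.3 Proof of Proposition 2

The hypothesis implies (D1). We first show that
$$\min\{\Gamma(P),Kp\}=\min\Big\{\min_{j\ne1}\inf_{x\in H_j}J_j(x),\ Kp\Big\}.\tag{8}$$
Lemma 2(ii) gives "$\le$". Conversely, suppose $j$ beats 1 under $Q$ and $\mathrm{KL}(Q\|P)<Kp$. Then $Q$ has continuous marginals, and its $p$th quantiles satisfy $y_1\le y_j$. By data processing and (6), Lemma 1 applies. It gives $x\in H_j$ with $\mathsf E_QA\ge p\ge\mathsf E_QB$. The variational inequality for relative entropy then yields
$$\mathrm{KL}(Q\|P)\ge\mathsf E_QV_{\theta^*}-\log M(\theta^*)\ge J_j(x),$$
which proves (8).

Let $J_j^\circ$ be the analogue of $J_j$ for the product law with the same marginals. Its moment generating function is $M(\theta_1,0)M(0,\theta_2)$. Apply Lemma 2(i) to both laws, and evaluate each moment generating function at the other's minimizer. Lemma 2(iii) then gives $J_j=(1+o(1))J_j^\circ$ uniformly on $H_j$.

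Finally,
$$J_j^\circ(x)=I_1(x)\mathbf I\{F_1(x)<p\}+I_j(x)\mathbf I\{F_j(x)>p\}.$$
By monotonicity, its infimum over $\mathbb R$ equals its infimum over $[\xi_j,\xi_1]$, where it is $I_1+I_j$. By (6), it exceeds $Kp$ on $[\xi_j,\xi_1]\setminus H_j$. So the right side of (8), with $J_j^\circ$ in place of $J_j$, equals $\min\{\rho(\mathbf 1),Kp\}$. ∎

### A.4 Proof of Theorem 1

Define $\tilde F_j$ as if the follow-up were always carried out. The policy uses these estimates unless the cap in line 4 of Algorithm 1 is exceeded. At least $n/\hat\gamma-k$ seeds have their lead in $\hat{\mathcal N}_j$, so $S_j$ is well defined. Given the pilot, the later seeds are independent, and each weight $W_{js}\in[0,1/\eta]$ has conditional mean 1 given its row.

**Step 1: consistency.** Consider any law. By the Glivenko–Cantelli theorem, with probability tending to one the pilot is such that each system is flagged with probability at most $4\eta$. A seed is then followed up with probability at most $5\eta$. By Hoeffding's inequality, the cap is exceeded with conditional probability at most $e^{-2\eta^2T}$.

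Since $\hat\gamma\le k$, we have $N\to\infty$, and $\tilde F_j(x)\to F_j(x)$ in probability. If $F_i(x)>p>F_j(x)$, then $\tilde\xi_i\le x<\tilde\xi_j$ with probability tending to one, and $i$ is not selected.

From now on, $P$ is an instance whose copula satisfies (D1)–(D2).

**Step 2: the pilot.** Let $\mathcal G$ be the event that, for all $i$,
$$F_i(l_i)\in[\eta/2,2\eta],\qquad 1-F_i(h_i)\in[\eta/2,2\eta],\qquad \hat{\mathcal N}_i=\mathcal N_i .$$
We claim that $\mathsf P(\mathcal G^c)\le Ce^{-c\sqrt p\,T}$ for small $p$ and large $T$.

Put $u=\sqrt p$. Binomial Chernoff bounds show that, outside an event of probability $Ce^{-cum}$, the first two conditions hold and all seeds used to form $\hat{\mathcal N}_j$ have $U_j\le2u$. There are then two cases for $i\ne j$.

- If $i$ screens $j$, a seed among these on which $i$ is not flagged lies in $\{U_j\le2u,\ \eta/2\le U_i\le1-\eta/2\}$. This event has probability $o(u)$.
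- If $i$ and $j$ are independent, a seed among these on which $i$ is flagged lies in $\{U_j\le2u,\ U_i\notin(2\eta,1-2\eta)\}$. This event has probability $8\eta u$.

In either case the probability is at most $u/8$. So fewer than $um/4$ pilot seeds lie in the event, except with probability $e^{-um/24}$. The pair is then classified correctly, which proves the claim.

Now condition on any pilot in $\mathcal G$. Then $\hat\gamma=\gamma$, and the cap is exceeded with probability at most $e^{-2\eta^2T}$. For $s\in S_j$ and $F_j(x)\le Lp$, the lead of $s$ is $j$ or screens $j$. Hence
$$\mathsf P(X_{js}\le x,\ W_{js}\ne1)\le\kappa:=\max_{i\text{ screens }l}\mathsf P\big(U_l\le Lp,\ \eta/2\le U_i\le1-\eta/2\big)=o(p),\tag{9}$$
where $\kappa=0$ if the graph has no edges.

**Step 3: localization.** For each system $i$, choose $x^-$ and $x^+$ with $F_i(x^-)=p/L$ and $F_i(x^+)=Lp$. By (9), for $s\in S_i$,
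$$\mathsf E\,L^{W_{is}\mathbf I\{X_{is}\le x^-\}}\le1+p+\kappa L^{1/\eta},\qquad \mathsf E\,e^{-W_{is}\mathbf I\{X_{is}\le x^+\}}\le1-(1-e^{-1})(Lp-\kappa).$$
Markov's inequality gives
$$\mathsf P(\tilde F_i(x^-)\ge p)\le e^{-Np(\log L-1-o(1))},\qquad \mathsf P(\tilde F_i(x^+)<p)\le e^{-Np((1-e^{-1})L-1-o(1))}.$$
Both bounds are at most $e^{-NKp}$ for small $p$. So, outside an event of probability $2ke^{-NKp}$, we have $F_i(\tilde\xi_i)\in[p/L,Lp]$ for all $i$.

In that case, a false selection implies $\tilde\xi_1\le\tilde\xi_j$ for some $j\neq1$. By Lemma 1, there is then $x\in H_j$ such that
$$\tilde F_1(x)\ge p\quad\text{and}\quad\tilde F_j(x')<p\ \text{ for all }x'<x.\tag{10}$$

**Step 4: one threshold.** Fix $j\ne1$ and $x\in H_j$, and let $\theta=\theta^*$ be given by Lemma 2. Write $A_s,B_s$ for the values of $A,B$ on seed $s$, and put
$$Y=\theta_1\sum_{s\in S_1}(W_{1s}A_s-p)-\theta_2\sum_{s\in S_j}(W_{js}B_s-p).$$
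We show that
$$\log\mathsf Ee^{Y}\le-N(1-o(1))J_j(x).\tag{11}$$

A seed in $S_1\cap S_j$ contributes $V_\theta+D$ to $Y$, where
$$D=\theta_1(W_{1s}-1)A_s-\theta_2(W_{js}-1)B_s.$$
Given the row, $D$ has mean zero and $|D|\le(\theta_1+\theta_2)/\eta$. Its conditional exponential moment is therefore at most $1+C|\theta|^2$. By (9), $D$ vanishes outside a set of rows of probability at most $2\kappa$. Since $|V_\theta|\le R$, it follows that
$$\log\mathsf Ee^{V_\theta+D}\le\log M(\theta)+C\kappa|\theta|^2 .$$
The same argument applies to a seed in only one of $S_1,S_j$, with $(\theta_1,0)$ or $(0,\theta_2)$ in place of $\theta$. With $N'=|S_1\cap S_j|$, we obtain
$$\log\mathsf Ee^Y\le N'\log M(\theta)+(N-N')\big[\log M(\theta_1,0)+\log M(0,\theta_2)\big]+No(p)|\theta|^2.\tag{12}$$

If $\mathcal N_1=\mathcal N_j$, then $N'=N$ and the middle term vanishes.

If $\mathcal N_1\ne\mathcal N_j$, we claim that $\mathsf P(U_1\le u,U_j\le u)=o(u)$. By symmetry, suppose $i\in\mathcal N_1\setminus\mathcal N_j$. Then $i$ is independent of $j$, which settles the claim if $i=1$. Otherwise $i$ screens 1, and for every $\beta\in(0,1/2)$,
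$$\mathsf P(U_1\le u,U_j\le u)\le\mathsf P(U_1\le u,\ \beta\le U_i\le1-\beta)+2\beta u=o(u)+2\beta u .$$
The claim follows. Lemma 2(iii) now lets us replace the bracket in (12) by $\log M(\theta)$, at a further cost of $No(p)|\theta|^2$.

In both cases, $\log\mathsf Ee^Y\le-NJ_j(x)+No(p)|\theta|^2$. By Lemma 2(i), the error term is $o(1)NJ_j(x)$, however small $J_j(x)$ may be. This proves (11).

**Step 5: all thresholds.** Fix $\zeta>0$. For nonempty $H_j$, choose points $y_0<y_1<\cdots<y_q$ with $y_1=\min H_j$, $y_q=\max H_j$ and $F_j(y_l)-F_j(y_{l-1})\le\zeta$. Event (10) implies
$$\tilde F_1(y_l)\ge p>\tilde F_j(y_{l-1})\quad\text{for some }l\in\{1,\ldots,q\}.$$
Form $Y$ at $x=y_l$, but evaluate $B_s$ at $y_{l-1}$. The resulting variable is nonnegative on this event. The change affects each bounded summand with probability at most $\zeta$, so it raises (11) by at most $CN\zeta$. By Markov's inequality and Lemma 2(ii), event (10) has probability at most
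$$q\exp\{-N[(1-o(1))\min\{\Gamma(P),Kp\}-C\zeta]\}.$$

Let $T\to\infty$, so that $N/T\to(1-\varepsilon/2)/\gamma$, and then let $\zeta\to0$. Combining Steps 2–5,
$$\mathcal E^{\boldsymbol\pi(\varepsilon)}(P)\ge\min\Big\{\frac{1-\varepsilon/2}{\gamma}(1-o(1))\min\{\Gamma(P),Kp\},\ c\sqrt p,\ 2\eta^2\Big\}.$$
For small $p$, the right side is at least the bound in the theorem. ∎

### A.5 Proof of Theorem 2

We construct a law $Q$ and instances $P^1,\ldots,P^k$, all with the given copula. Each $P^j$ differs from $Q$ only in the marginal of system $j$.

**Step 1: the instances.** Given $q_i\in(0,1)$, let system $i$ be uniform on $(i-1,i)$ with probability $q_i$, and uniform on $(k+i-1,k+i)$ otherwise. Call the first outcome *low*. Fix a small $\tau\in(0,1/4)$ and put
$$a_i=\tau^{2(k-i)+1},\qquad b_i=\tau a_i .$$
Note that $b_l>a_j$ whenever $l>j$.

- Under $Q$, let $q_1=p(1-b_1)$ and $q_i=p(1+b_i)$ for $i\ge2$. System 1 is best, as the threshold $x=k$ shows.
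- Under $P^j$ with $j\ge2$, replace $q_j$ by $q_j'=p(1-a_j)$. System $j$ is best, as $x=k+j-1$ shows.
- Under $P^1$, replace $q_1$ by $q_1'=p(1+a_1)$. System $k$ is best, as $x=k-1$ shows.

In particular, selecting system 1 is an error under every $P^j$.

**Step 2: their full-information exponents.** Let $j\ge2$, and let $Q'\ll P^j$ satisfy $Q'(X_j\le x)>p>Q'(X_l\le x)$ for some $l$ and $x$. If $x\le k+j-1$, then system $j$ is low with $Q'$-probability above $p$. If $x>k+j-1$, then necessarily $l>j$, and system $l$ is low with $Q'$-probability below $p$. Data processing gives
$$\Gamma(P^j)\ge\min\Big\{\mathrm{kl}(p,p(1-a_j)),\ \min_{l>j}\mathrm{kl}(p,p(1+b_l))\Big\}.$$

Now let $Q'\ll P^1$, and suppose that $l$ beats $k$ under $Q'$ at a threshold $x$. Then $x>k-1$, so system $l$ is low with $Q'$-probability below $p$. Since $b_l>a_1$ for $l\ge2$, we get $\Gamma(P^1)\ge\mathrm{kl}(p,p(1+a_1))$.

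For fixed $s,t\in[-\tau,\tau]$,
$$\lim_{p\to0}\frac{\mathrm{kl}(p(1+s),p(1+t))}p=(1+s)\log\frac{1+s}{1+t}-s+t=\frac{(s-t)^2}2(1+O(\tau)).$$
Consequently, for each $j$,
$$\Gamma(P^j)\ge(1-O(\tau)-o(1))\frac{pa_j^2}2,\qquad \mathrm{kl}(q_j,q_j')\le(1+O(\tau)+o(1))\frac{pa_j^2}2.\tag{13}$$

**Step 3: the information in one row.** Let $S$ be a set of systems disjoint from $\mathcal N_j$, possibly empty. We bound the divergence between the conditional laws of a row under $Q$ and $P^j$, given its entries $X_S$.

Under both laws $X_j$ is independent of $X_S$, so it contributes $\mathrm{kl}(q_j,q_j')$. Let $z$ and $z'$ be the normal scores of $X_j$ computed from its marginals under $Q$ and $P^j$. Given $(X_S,X_j)$, the remaining scores are Gaussian under both laws. They have the same covariance matrix, whose eigenvalues are at least the smallest eigenvalue $\lambda$ of $\Sigma$. The two means of score $i$ differ by $\Sigma_{ij}(z-z')$. Whatever the value of $X_S$, the conditional divergence is therefore at most
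$$D_j:=\mathrm{kl}(q_j,q_j')+\frac k{2\lambda}\,\mathsf E_Q(z-z')^2 .$$

We show that $\mathsf E_Q(z-z')^2=o(p)$. Write $z=\Phi^{-1}(U)$ and $z'=\Phi^{-1}(h(U))$. Here $U$ is uniform, and $h$ is the piecewise linear map through $(0,0)$, $(q_j,q_j')$ and $(1,1)$. Since $q_j,q_j'\in[p/2,2p]$, we have
$$\tfrac14\le\frac{h(u)}u\le4,\qquad |h(u)-u|\le2p,\qquad \frac{1-h(u)}{1-u}=1+O(p).$$
It follows that $|\mathrm{logit}\,h(u)-\mathrm{logit}\,u|\le C\min\{1,p/u\}$.

The derivative of $\Phi^{-1}(v)$ with respect to $\mathrm{logit}\,v$ is $\psi(v)=v(1-v)/\Phi'(\Phi^{-1}(v))$. By Mills' ratio, $\psi$ is bounded and tends to zero as $v\to0$. Let $\bar\psi(v)$ be its supremum over $(0,\min\{v,1\})$. The substitution $u=pt$ and dominated convergence give
$$\mathsf E_Q(z-z')^2\le Cp\int_0^\infty\min\{1,t^{-2}\}\,\bar\psi(4pt)^2\,dt=o(p).$$

Now choose $\tau$ small, and then $p$ small. By (13), for all $j$,
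$$D_j\le(1+\varepsilon)\Gamma(P^j),\qquad \Gamma(P^j)\le\mathrm{KL}(Q\|P^j)\le D_j\le Kp.\tag{14}$$
Here $\Gamma(P^j)\le\mathrm{KL}(Q\|P^j)$ holds because the best system of $P^j$ is beaten under $Q$. Thus each $P^j$ is one of the instances in (3).

**Step 4: the information in a history.** Fix a consistent policy. Let $w_i(T)$ be its expected number of runs of system $i$ under $Q$, divided by $T$.

For a given $j$, enlarge the history so that the first run of a member of $\mathcal N_j$ on a seed reveals the entire row. This can only increase the divergence. Earlier runs on that seed contribute nothing to it, because the systems other than $j$ have the same joint law under $Q$ and $P^j$. The revealing run contributes at most $D_j$, by Step 3. The chain rule gives
$$\mathrm{KL}(Q_T\|P^j_T)\le TD_j\sum_{i\in\mathcal N_j}w_i(T).$$

By (4), for each $T$ the sum is at most $1/\gamma$ for some $j$. One such $j$ recurs for infinitely many $T$. Apply (5) along these budgets to the event that system 1 is selected, whose probability under $Q$ tends to one. With (14), we obtain
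$$\mathcal E^{\boldsymbol\pi}(P^j)\le\frac{D_j}\gamma\le\frac{1+\varepsilon}\gamma\,\Gamma(P^j).$$

For a static policy, rows on which system $j$ is not run contribute nothing, and every other row contributes at most $D_j$. Hence $\mathrm{KL}(Q_T\|P_T^j)\le TD_jw_j(T)$. Some $j$ has $w_j(T)\le1/k$ for infinitely many $T$, and the same argument gives the static bound. ∎

### A.6 Proof of Corollary 1

Part (b) combines Theorem 1 with Proposition 1. The first limit in (a) follows from Theorems 1 and 2 on letting $\varepsilon\to0$.

For the second limit, consider the static policy that runs all systems on $\lfloor T/k\rfloor$ common seeds and compares their sample quantiles. It is consistent. Steps 3–5 of Appendix A.4 apply to it with all weights equal to 1 and $N'=N=\lfloor T/k\rfloor$. They show that its guaranteed efficiency is at least $(1-o(1))/k$. Theorem 2 supplies the matching upper bound. ∎
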